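# Training a Transformer Is Injective and Hence Unforgeable

Claude

*Autonomous unpublished manuscript*

## Abstract

Training compresses an arbitrarily long stream of text into a fixed number of weights, and later updates can compensate for earlier ones. It is natural to expect that two training histories can end in the same model. Whether they can is the uniqueness problem behind proofs of training data and audits of unlearning. We settle its exact form for decoder-only Transformers. First, we prove that for almost every initialization, **one next-token probability** of the trained model determines the number of steps and the **entire ordered sequence of batches**. There is no bound on the amount of data, and the competing run may use a different optimizer and different hyperparameters. Second, we deduce that further gradient steps, including gradient ascent, almost surely fail to reproduce retraining exactly. Third, for SGD with small total step size, we show that a number of bits polynomial in the number of steps suffices to identify the run.

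## 1 Introduction

Does a trained model determine how it was trained? An auditor who is shown a training log can replay it and compare the result with the released model. The check is informative only if no other log would pass. Thudi et al. (2022) showed that logs can be *forged* up to a tolerance. Choi et al. (2023) therefore made *uniqueness* a requirement for any proof of training data: a trainer should be unable to produce a second dataset, with hyperparameters of their choice, that honestly leads to the same weights. They proposed heuristic defenses and did not prove the property. Even for one step, Suliman et al. (2024) leave open whether two batches of valid examples can have the same gradient. Over many steps there is a further obstacle, since a forged run may leave the true trajectory and return to it later (Hui et al., 2026).

We prove that, for Transformer language models, exact forgeries almost surely do not exist.

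**Our approach.** Nikolaou et al. (2025) proved that a Transformer separates prompts. Their idea is that prompts are discrete while the model is real-analytic in its weights. A single weight vector that separates two prompts, a *witness*, then shows that almost every weight vector does. We apply this idea to training. Histories are discrete, and the trained model is real-analytic in the *initialization*.

The difficulty is the witness, which must separate two runs of any length at any learning rate. We use four neurons of the last MLP, arranged in cancelling pairs. They leave the trajectory unchanged. A small perturbation, however, passes through one $2\times2$ matrix per step, and the ordered product of these matrices shows up in the trained model's output. We factor the product and read each batch from its factor.

**Main result.** Take a pre-LayerNorm Transformer of any depth, with width at least $8$, MLP width at least $4$, and a non-polynomial analytic activation such as GELU. Fix a prompt $s^\star$ and a token $y^\star$. Draw the initialization from any density. With probability one, the following holds simultaneously for all finite sequences of text batches and all optimizers from a countable list:

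$$
f(s^\star;\theta_T)_{y^\star}=f(s^\star;\theta'_{T'})_{y^\star}
\quad\Longrightarrow\quad
T=T'\ \text{ and }\ q_t=q'_t\ \text{ for all } t .
$$

Here $f$ is the next-token distribution, $\theta_T$ and $\theta'_{T'}$ are the final weights of two runs, and $q_t,q'_t$ are their batches. The list may contain SGD, momentum, and AdamW with a positive constant under its square root, each with every rational choice of hyperparameters.

**Significance.** Earlier guarantees check one step against a given pool of examples, or bound the volume of the set of forgeries. Ours excludes every forgery made of text. The forger may know the initialization, have unlimited computation, and use more tokens than the model has parameters. The auditor needs no intermediate checkpoint. The main theorem concerns exact arithmetic, and §3 treats finite precision in a narrower regime.

## 2 Training is injective

**Summary.** Two runs whose outputs agree on a positive-measure set of initializations have the same length and the same batches, up to a rescaling of each batch.

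**Approach.** Let $\mathcal V$ be a vocabulary of size $n\ge2$, and let $\mathcal S=\mathcal V^{\le K}$ be the set of nonempty prompts. The model $f(s;\theta)$, with $\theta\in\mathbb R^p$, is specified in Appendix B. We assume that one token $\bot$, such as padding, is never a prediction target.

A **batch** is a nonzero function $q:\mathcal S\times\mathcal V\to\mathbb R$ with $q(\cdot,\bot)=0$. Its loss is

$$
\mathcal L_q(\theta)=-\sum_{s,y}q(s,y)\log f(s;\theta)_y .
$$

Negative weights allow gradient ascent. A batch is **ordinary** if it is the empirical distribution of finitely many pairs $(s,y)$. The (prefix, next token) pairs of a collection of documents form an ordinary batch, and this batch determines the documents and their relative multiplicities.

A **run** $R$ consists of batches $q_1,\dots,q_T$ and updates

$$
\theta_t=\rho_t\theta_0-F_t(g_1,\dots,g_t),\qquad g_t=\nabla\mathcal L_{q_t}(\theta_{t-1}). \tag{1}
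$$

Here $\rho_0=1$ and $\rho_t>0$. The function $F_t:\mathbb R^t\to\mathbb R$ is odd and real-analytic, and it is applied coordinatewise. We write $\lambda_{t,k}=\partial_kF_t(0)$ and require $\lambda_{t,t}\neq0$, which says that step $t$ uses its own gradient. On the weight matrices inside the blocks, $F_t$ may be replaced by any analytic function of that matrix's gradient history that commutes with permutations and sign changes of rows and columns.

This covers SGD, heavy-ball and Nesterov momentum, with any nonzero step sizes and with decoupled weight decay. It also covers AdaGrad, RMSProp, Adam and Muon with finitely many Newton–Schulz steps, provided each square root contains a positive constant. Two runs performed in succession form a run.

Fix $s^\star$ and $y^\star\ne\bot$, and let $q_{T+1}=q^\star$ be the batch consisting of this one pair. The **output** of the run is

$$
O_R(\theta_0)=\mathcal L_{q^\star}(\theta_T)=-\log f(s^\star;\theta_T)_{y^\star}.
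$$

It is real-analytic in $\theta_0$. The proof takes place near a linear subspace $\mathcal B\subset\mathbb R^p$ that every run preserves. For $\varphi_0\in\mathcal B$, step $t$ has two associated curvatures $\alpha_{1,t}(\varphi_0)$ and $\alpha_{2,t}(\varphi_0)$, defined in (3) below. For $\omega_1,\omega_2\in\mathbb R^2$, put

$$
H_t=\alpha_{1,t}\,\omega_1\omega_1^\top+\alpha_{2,t}\,\omega_2\omega_2^\top .
$$

**Proposition 2.1 (The output records every step in order).** *Given $\varphi_0\in\mathcal B$ and $\omega_1,\omega_2,\nu\in\mathbb R^2$, there is a family of initializations $\theta_0(\kappa,\tau)$, independent of the run, with the following property. For every run, $\partial_\tau^2O_R(\theta_0(\kappa,\tau))|_{\tau=0}$ is a polynomial in $\kappa$ of degree at most $4T+2$. Its coefficient of $\kappa^{4T+2}$ is*

$$
Z_R\;\nu^\top H_1\cdots H_T\,H_{T+1}\,H_T\cdots H_1\,\nu,
\qquad Z_R=2\rho_T^2\prod_{t=1}^T\big(2\lambda_{t,t}\rho_{t-1}^2\big)^2>0 .
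$$

*Sketch of proof (full proof in Appendix C.1).* The cancelling neurons have input weights $\pm\kappa\omega_i$, and $\tau\nu$ perturbs the bias that they read. Each step multiplies this perturbation by a multiple of $\kappa^2H_t$, to leading order. Every other route through the network or the optimizer's memory loses a power of $\kappa$. ∎

**Proposition 2.2 (A curvature ratio identifies its batch).** *Let $R,R'$ be runs and let $1\le t\le\min(T,T')+1$.*

*(a) Neither $\alpha_{1,t}$ nor $\alpha_{2,t}$ vanishes identically on $\mathcal B$.*

*(b) If $\alpha_{1,t}\alpha'_{2,t}=\alpha_{2,t}\alpha'_{1,t}$ on $\mathcal B$, then $q'_t$ is a scalar multiple of $q_t$.*

*Sketch of proof (full proof in Appendix C.2).* When the output layer is small, the rest of the network only undergoes weight decay, and a Vandermonde argument separates the prompts. To separate the targets, we must undo the unknown earlier updates of the output layer. These are polynomial in the final hidden features. At a complex value of the features, the unembedding matrix receives no update at all. ∎

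**Theorem 2.3 (Injectivity of training).** *If $O_R=O_{R'}$ on a set of positive Lebesgue measure, then $T=T'$ and $q'_t=\mu_tq_t$ for nonzero scalars $\mu_1,\dots,\mu_T$. For ordinary batches, $q'_t=q_t$.*

*Proof.* By Theorem A.1, $O_R=O_{R'}$ everywhere. By Proposition 2.2(a), for almost every $\varphi_0\in\mathcal B$ all curvatures of both runs are nonzero. Fix such a point. When $\omega_1,\omega_2$ are linearly independent, the symmetric matrix $H_1\cdots H_{T+1}\cdots H_1$ is invertible, and so is its counterpart for $R'$. For generic $\nu$, the two polynomials of Proposition 2.1 then have degrees exactly $4T+2$ and $4T'+2$. Hence $T=T'$.

A symmetric matrix is determined by its quadratic form. So for all $\omega_1,\omega_2$, the two matrix products agree up to the factor $Z_{R'}/Z_R$. Lemma A.2 gives $\alpha_{1,t}\alpha'_{2,t}=\alpha_{2,t}\alpha'_{1,t}$ at $\varphi_0$ for every $t$. By continuity this holds on all of $\mathcal B$, and Proposition 2.2(b) applies. Ordinary batches have total mass one, which forces $\mu_t=1$. ∎

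**Corollary 2.3.1 (Uniqueness against an unbounded forger).** *Fix countably many optimizers and countably many independent initializations, each with a density. Almost surely, any two runs on ordinary batches that give the same output have the same initialization, the same length and the same batches in the same order.*

*Proof.* There are countably many pairs of runs. For a pair with a common initialization, use Theorem 2.3. Propositions 2.1 and 2.2(a) also show that every $O_R$ is nonconstant. Its level sets are therefore null, and outputs from independent initializations almost surely differ. ∎

Fine-tuning is included, by placing the pretraining run in front of both competing runs.

**Corollary 2.3.2 (Gradient steps do not unlearn exactly).** *Fix a countable family of runs, with batches of either sign. Almost surely, no run that gives nonzero weight to a pair $(s,y)$ at some step has the same output as a run that never does. In particular, appending unlearning steps to the first run does not make the outputs equal.*

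*Proof.* Proportional batches have the same support. ∎

**Failure cases.** A forger who chooses the initialization freely can start at the final weights. Special initializations also fail: if the output layer is zero, all gradients vanish. The scalars $\mu_t$ cannot be removed, because SGD can trade the scale of a batch against its step size. Finally, analyticity alone is not enough. In linear least squares, SGD steps on orthogonal inputs commute at every initialization.

## 3 Recovering the run at finite precision

Theorem 2.3 says nothing about how far apart the outputs are. We now bound this distance for SGD.

**Threat model.** The auditor knows the initialization, the step sizes and a finite set $\mathcal Q$ of possible ordinary batches, for example all batches of a given size. The auditor observes the output up to an additive error, and returns the sequence in $\mathcal Q^T$ whose output is nearest.

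**Theorem 3.1 (Polynomial precision suffices).** *Fix the architecture, $q^\star$, $\mathcal Q$, and an initialization law with bounded density and bounded support. There are constants $\Lambda\in(0,1/e]$ and $C$ with the following property. Let $T\ge1$, let $\eta_1,\dots,\eta_T>0$ have sum at most $\Lambda$, and put $D=\sum_t\log(1/\eta_t)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the SGD runs on any two distinct sequences in $\mathcal Q^T$ satisfy*

$$
|O_R(\theta_0)-O_{R'}(\theta_0)|\ \ge\ \exp\!\big(-CD\,(T+\log(1/\delta))\big).
$$

*Sketch of proof (full proof in Appendix D).* A quantitative version of the factorization gives a witness at which the outputs differ by $e^{-CD}$. A bounded holomorphic function that is this large somewhere is rarely much smaller. A union bound finishes the proof. ∎

The auditor is thus correct whenever the error is below half of this gap. For $\eta_t=\Lambda/T$ and fixed $\delta$, this takes $O(T^2\log T)$ bits. If $|\mathcal Q|\ge2$, then $\Omega(T)$ bits are necessary, since the $|\mathcal Q|^T$ outputs lie in a bounded interval. The search itself takes exponential time.

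## 4 Related work

**Forging and proofs of training.** Jia et al. (2021) introduced proofs of learning, and Thudi et al. (2022) introduced forging. Their forgeries allow a positive tolerance, which is consistent with our results. Choi et al. (2023) seek uniqueness by deriving the seed from a hash of the dataset. We show that exact uniqueness holds even with a shared initialization.

Baluta et al. (2023) give conditions under which a single step cannot be forged from a given dataset, and check them numerically. Suliman et al. (2024) construct equal-gradient batches with real-valued inputs and labels, and ask about valid ones. The case $T=1$ of Theorem 2.3 answers this negatively for language models.

The closest multi-step result is due to Hui et al. (2026), who extend Dixit et al. (2025). Under a singular-value assumption, they bound the volume of the continuous data sequences that return near a target. A volume bound leaves room for a deliberately chosen forgery, and text already has volume zero.

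**What weights remember.** Jagielski et al. (2022) prove that changing one example has a lasting effect in deterministic mean estimation. Petrov et al. (2024) recover text from one Transformer gradient when the batch has fewer tokens than the width. Krasheninnikov et al. (2025) and Sweeney (2026) find traces of training order in language models. Yu et al. (2025) show that path dependence obstructs unlearning, with a proof for linear regression. To our knowledge, no earlier theorem identifies a whole run of a deep network.

**Analytic methods.** The witness principle, and its use to prove injectivity on discrete inputs, are taken from Nikolaou et al. (2025). Their theorem compares two prompts under one trained model, while ours compares two histories. Invariant subspaces arising from symmetry appear in Fukumizu and Amari (2000) and Chen et al. (2023). The second-order effect of splitting a neuron is used by Liu et al. (2019). Lemma A.3 is a standard Remez-type estimate (see Brudnyi, 1999), which we prove for completeness.

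## 5 Discussion and conclusions

For almost every initialization, a Transformer's training history is a function of any one of its output probabilities. Exact forging is therefore impossible, and so is exact unlearning by further gradient steps from a countable family. Whatever room a forger has comes from the auditor's tolerance or from the choice of initialization.

The results have limits. We assume untied embeddings, LayerNorm with biases, and the same weight decay on all parameters. Dropout, hard clipping, and Adam with no constant under the square root are not covered. We do not estimate the constants in Theorem 3.1, and we make no claim about 16- or 32-bit training. A precision bound for large total step size remains open, as does efficient recovery.

## Reproducibility statement

The paper is theoretical and reports no experiments. Apart from textbook analysis, the proofs use only the two facts quoted in Theorem A.1.

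## References

- Baluta, Nikolić, Jain, Aggarwal, Saxena (2023). Unforgeability in stochastic gradient descent. *CCS*.
- Brudnyi (1999). On local behavior of analytic functions. *J. Funct. Anal.*
- Chen, Kunin, Yamamura, Ganguli (2023). Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*.
- Choi, Shavit, Duvenaud (2023). Tools for verifying neural models' training data. arXiv:2307.00682.
- Dixit, Hui, Saab (2025). The measure of deception: an analysis of data forging in machine unlearning. arXiv:2509.05865.
- Fukumizu, Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*.
- Hui, Dixit, Saab (2026). Multi-step data forging and sequential auditing for machine unlearning. arXiv:2612.23851.
- Jagielski et al. (2022). Measuring forgetting of memorized training examples. arXiv:2207.00099.
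- Jia et al. (2021). Proof-of-learning: definitions and practice. arXiv:2103.05633.
- Krasheninnikov, Turner, Krueger (2025). Fresh in memory: training-order recency is linearly encoded in language model activations. Preprint.
- Liu, Wu, Wang (2019). Splitting steepest descent for growing neural architectures. *NeurIPS*.
- Mityagin (2015). The zero set of a real analytic function. arXiv:1512.07276.
- Nikolaou, Mencattini, Crisostomi, Santilli, Panagakis, Rodolà (2025). Language models are injective and hence invertible. arXiv:2510.15511.
- Petrov, Dimitrov, Baader, Müller, Vechev (2024). DAGER: exact gradient inversion for large language models. *NeurIPS*.
- Suliman, Halimi, Kadhe, Baracaldo, Leith (2024). Towards a re-evaluation of data forging attacks in practice. arXiv:2411.05658.
- Sweeney (2026). Commutator memory: sparse, path-local reading and steering in language models. arXiv:2609.34348.
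- Thudi, Jia, Shumailov, Papernot (2022). On the necessity of auditable algorithmic definitions for machine unlearning. *USENIX Security*.
- Yu, He, Goyal, Arora (2025). On the impossibility of retrain equivalence in machine unlearning. Preprint.

## A Preliminaries

"Generic" means outside a Lebesgue-null set.

**Theorem A.1.** *(i) A real-analytic function on a finite-dimensional real vector space either vanishes identically or has a null zero set (Mityagin, 2015). (ii) For each prompt, the hidden states and output probabilities of the model in Appendix B are real-analytic in $\theta$ (Nikolaou et al., 2025, Theorem 2.1 and Appendix B).*

Gradients and compositions of analytic maps are analytic, so $\theta_t$ and $O_R$ are analytic in $\theta_0$.

Write $\Omega=[\omega_1\ \omega_2]$ and $A_t=\operatorname{diag}(\alpha_{1,t},\alpha_{2,t})$, so that $H_t=\Omega A_t\Omega^\top$.

**Lemma A.2 (Ordered factorization).** *Let $A_t,A'_t$, for $t\le N$, be invertible diagonal $2\times2$ matrices, and let $\mu\neq0$. Suppose that for every $\Omega$,*

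$$
(\Omega A_1\Omega^\top)\cdots(\Omega A_N\Omega^\top)=\mu\,(\Omega A'_1\Omega^\top)\cdots(\Omega A'_N\Omega^\top).
$$

*Then $A_t$ is proportional to $A'_t$ for each $t$.*

*Proof.* For invertible $\Omega$, cancel the outer factors and put $\Gamma=\Omega^\top\Omega$. This gives

$$
A_1\Gamma A_2\cdots\Gamma A_N=\mu A'_1\Gamma A'_2\cdots\Gamma A'_N .
$$

The identity is polynomial and holds for positive definite $\Gamma$, so it holds for all symmetric $\Gamma$. The case $N=1$ is immediate.

For $N\ge2$, choose $k\in\mathbb R^2$ with nonzero entries and $k^\top A_tk\neq0$ for all $t$. At $\Gamma=kk^\top$, the left side is a nonzero multiple of $A_1kk^\top A_N$. The columns of the right side are multiples of $A'_1k$. Hence $A_1k$ is parallel to $A'_1k$, and $A_1$ is proportional to $A'_1$. Cancel $A_1\Gamma$ for invertible $\Gamma$, extend by continuity, and use induction. ∎

**Lemma A.3 (Small values are rare).** *Let $Q\subset\mathbb R^p$ be a compact cube and $Q_r$ its open $r$-neighborhood in $\mathbb C^p$. There is $C=C(Q,r)$ with the following property. If $h$ is holomorphic on $Q_r$, $|h|\le1$, and $\max_Q|h|\ge e^{-D}$ with $D\ge1$, then $\int_Q|h|^{-1/(CD)}\le C$.*

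*Proof.* Let $x_0\in Q$ attain the maximum. For $x\in Q$, the function $g(z)=h(x_0+z(x-x_0))$ is holomorphic on a convex neighborhood of $[0,1]$ that depends only on $Q$ and $r$. Let $\phi$ map this neighborhood conformally onto the unit disk, with $\phi(0)=0$. Choose $r_1<r_2<1$ with $|\phi|\le r_1$ on $[0,1]$.

By Jensen's formula, $g\circ\phi^{-1}$ has $N\le C_1D$ zeros $w_j$ in $\{|w|\le r_2\}$. Divide by their Blaschke factors. The quotient is bounded by $1$, has modulus at least $e^{-D}$ at $0$, and has no zeros in that disk. Harnack's inequality bounds its modulus below by $e^{-C_1D}$ on $\{|w|\le r_1\}$, after enlarging $C_1$. So for $z\in[0,1]$,

$$
|g(z)|\ge e^{-C_1D}\prod_{j\le N}\tfrac12|\phi(z)-w_j| .
$$

Each factor is at most one. If $N\ge1$, the AM–GM inequality gives

$$
|g(z)|^{-1/(2C_1D)}\le\frac{e^{1/2}}N\sum_{j\le N}\big(\tfrac12|\phi(z)-w_j|\big)^{-1/2}.
$$

If $N=0$, the left side is at most $e^{1/2}$. Since $\phi$ is bi-Lipschitz on $[0,1]$, the integral over $[0,1]$ is bounded by a constant in both cases. Finally, write $Q$ as the union of the cones from $x_0$ over its faces and integrate along rays. The Jacobian is bounded. ∎

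## B Transformer language model

We use the architecture of Nikolaou et al. (2025) with two-layer MLPs. Position $i$ of a prompt is embedded as $E_{s_i}+P_i\in\mathbb R^d$. Each of $L\ge1$ blocks applies

$$
x\leftarrow x+\operatorname{attn}(\operatorname{LN}(x)),\qquad x\leftarrow x+\operatorname{mlp}(\operatorname{LN}(x)).
$$

Attention is causal softmax attention with at least one head. It has query, key and value matrices with $d$ rows, and an output matrix with $d$ columns. Each LayerNorm has its own gain and bias and equals $\text{gain}\odot N(x)+\text{bias}$, where

$$
N(x)=\frac{x-\bar x\mathbf 1}{\sqrt{\|x-\bar x\mathbf 1\|^2/d+\varepsilon}},\qquad\varepsilon>0,
$$

and $\bar x$ is the mean of the entries of $x$. Each MLP is $\sum_{k=1}^m v_k\sigma(\langle w_k,x\rangle+b_k)+b^{\rm out}$.

**Assumption.** $d\ge8$, $m\ge4$, and $\sigma$ is real-analytic on $\mathbb R$ and not a polynomial.

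From now on, $v_k,w_k,b_k,b^{\rm out}$ refer to the last MLP, and $\gamma^\circ,\beta^\circ$ to the LayerNorm before it. Let $\hat r(s)$ be the last-position state entering that LayerNorm. Then

$$
\begin{aligned}
x(s)&=\gamma^\circ\odot N(\hat r(s))+\beta^\circ,\\
r(s)&=\hat r(s)+\textstyle\sum_kv_k\sigma(\langle w_k,x(s)\rangle+b_k)+b^{\rm out},\\
f(s;\theta)&=\operatorname{softmax}\big(U(\gamma\odot N(r(s))+\beta)\big).
\end{aligned}
$$

We call $\chi=(U,\gamma,\beta)$ the **head**, and the remaining parameters the **backbone**.

For $j\in\{3,5,7\}$, let $\bar e_j=e_j-e_{j+1}$, and let $X$ be the span of these three vectors. On $X$, the map $N$ is the gradient of $d\sqrt{\|x\|^2/d+\varepsilon}$, whose Hessian on $X$ is positive definite. So $N$ is injective on $X$. For $r\in X$, the symmetric matrix $DN(r)$ maps $X$ bijectively onto $X$.

**Definition B.1.** The subspace $\mathcal B$ consists of the parameters that satisfy the following conditions.

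1. Every vector that reads from or writes to the residual stream lies in $X$. These are the embeddings, the rows of $U$, all LayerNorm biases, the columns of the query, key and value matrices, the rows of the attention output matrices, and the input weights, output weights and output bias of every MLP.
2. Every LayerNorm gain has equal entries $j$ and $j+1$, for $j\in\{3,5,7\}$.
3. In the last MLP, neurons $1,2$ have identical parameters, and so do neurons $3,4$. We call these the **twin pairs**.
4. The first two entries of $\gamma^\circ$ are zero.

On $\mathcal B$, all residual states and LayerNorm outputs lie in $X$.

**Lemma B.2 (Invariance).** *A run started in $\mathcal B$ stays in $\mathcal B$.*

*Proof.* Let $\Pi$ be the permutation matrix of $(3\,4)(5\,6)(7\,8)$, and let $J=-\Pi$. The fixed space of $J$ is $X$, and $N(Jx)=JN(x)$. Applying $J$ to the vectors in condition 1 and $\Pi$ to all gains leaves $f$ unchanged. So does exchanging the two neurons of a twin pair.

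These maps are signed permutations of the parameters that preserve every loss. They therefore commute with gradients, and hence with (1). Conditions 1–3 describe their common fixed space, so they are preserved.

Under condition 1, every $w_k$ has its first two entries equal to zero. The gradient in the first two entries of $\gamma^\circ$ then vanishes, which preserves condition 4. ∎

**Lemma B.3 (Distinct prompts).** *For generic points of $\mathcal B$, the vectors $x(s)$, $s\in\mathcal S$, are pairwise distinct.*

*Proof.* Since $\mathcal B$ is a null subset of $\mathbb R^p$, we need witnesses inside it. Fix $s\neq s'$. Set all biases and all earlier blocks to zero. Let the two gains of the last block equal one on coordinates $3,\dots,8$ and zero elsewhere. It is then enough to separate $\hat r(s)$ from $\hat r(s')$.

If the prompts differ in length or in their last token, set attention to zero and separate them by the embeddings.

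Otherwise they have a common length $\ell$ and differ at some position $i<\ell$. Use one head with zero queries and keys that copies the $\bar e_3$ component. Set $E_{s_i}=\bar e_3$ and all other token embeddings to zero. Set $P_i=0$ and $P_j=M\bar e_3$ for $j\ne i$. Then

$$
\hat r(s)-\hat r(s')=\frac1\ell\sum_{j\le\ell}\big(N(E_{s_j}+P_j)-N(E_{s'_j}+P_j)\big)\longrightarrow\frac{N(\bar e_3)}{\ell}\neq0
$$

as $M\to\infty$. Theorem A.1 completes the proof. ∎

## C Almost sure injectivity

### C.1 Witness construction

Let $a,c\in\mathbb R^2$ be the first two entries of $\beta^\circ$ and $\gamma^\circ$. Let $W\in\mathbb R^{m\times2}$ have as its $k$-th row the first two entries of $w_k$. Write $\theta=(\varphi,W,a,c)$. On $\mathcal B$ the last three blocks vanish, and we identify a point of $\mathcal B$ with its block $\varphi$.

These three blocks enter the model only through $u=Wa$ and $B=W\operatorname{diag}(c)$. Indeed, they add $u_k+\sum_{j\le2}B_{kj}N(\hat r(s))_j$ to the preactivation of neuron $k$. So $\mathcal L_q(\theta)=\tilde{\mathcal L}_q(z(\theta))$, where $z=(\varphi,u,B)$. With subscripts denoting partial derivatives,

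$$
\begin{aligned}
\nabla_\varphi\mathcal L&=\tilde{\mathcal L}_\varphi, &
\nabla_a\mathcal L&=W^\top\tilde{\mathcal L}_u,\\
\nabla_W\mathcal L&=\tilde{\mathcal L}_ua^\top+\tilde{\mathcal L}_B\operatorname{diag}(c), &
\nabla_c\mathcal L&=\operatorname{diag}(W^\top\tilde{\mathcal L}_B).
\end{aligned}\tag{2}
$$

For $\varphi\in\mathcal B$, the first two entries of $N(\hat r(s))$ vanish. Hence **$\tilde{\mathcal L}(\varphi,u,B)$ does not depend on $B$.**

Let $\pi_i(s)$ and $\mathsf v_i$ be the common preactivation and output weight of twin pair $i\in\{1,2\}$. Let $G_q(s)$ be the gradient of $\mathcal L_q$ with respect to $r(s)$. Define

$$
\alpha_i(\varphi;q)=\sum_s\sigma''(\pi_i(s))\,\langle\mathsf v_i,G_q(s)\rangle,
\qquad
\alpha_{i,t}(\varphi_0)=\alpha_i(\varphi_{t-1};q_t),\tag{3}
$$

where $(\varphi_t)$ is the run started at $\varphi_0\in\mathcal B$.

Let $\overline W$ have rows $\omega_1,-\omega_1,\omega_2,-\omega_2,0,\dots,0$. Taking $u=\overline Wa$ changes $r(s)$ by

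$$
\sum_i\mathsf v_i\,\sigma''(\pi_i(s))\langle\omega_i,a\rangle^2+O(\|a\|^4).
$$

Therefore, for the batch $q_t$ at the point $(\varphi_{t-1},0,0)$,

$$
\overline W^\top\tilde{\mathcal L}_u=0,\qquad
\overline W^\top\tilde{\mathcal L}_{uu}\overline W=2H_t.\tag{4}
$$

**Proof of Proposition 2.1.** Take $\theta_0(\kappa,\tau)=(\varphi_0,\kappa\overline W,\tau\nu,0)$.

*1) The trajectory at $\tau=0$.* We claim that $\theta_t=(\varphi_t,\rho_t\kappa\overline W,0,0)$. At such a point $z=(\varphi_t,0,0)$. By (2) and (4), the gradients in $W,a,c$ vanish, and the gradient in $\varphi$ is the same as for $\kappa=0$. Coordinates with zero gradient history receive only weight decay. For a matrix rule, this follows from its commuting with sign changes of the first two columns. The claim follows by induction.

In particular, all derivatives of $\tilde{\mathcal L}$ and of the update rules along this trajectory are independent of $\kappa$.

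*2) Degree bounds.* Dots denote $\tau$-derivatives at $\tau=0$, and $\deg$ is the degree in $\kappa$. We show by induction that the derivatives are polynomials with

$$
\deg\dot\theta_t\le2t,\qquad\deg\ddot\theta_t\le4t .
$$

This is clear for $t=0$. Assume it up to time $t$. The map $z$ is quadratic, so $Dz(\theta)$ is affine in $\theta$. Along the trajectory, $Dz$ has degree at most $1$, and its first two $\tau$-derivatives have degrees at most $2t$ and $4t$. It follows that

$$
\deg\dot z_t\le2t+1,\qquad\deg\ddot z_t\le4t+1.
$$

The first two $\tau$-derivatives of $\nabla\tilde{\mathcal L}(z_t)$ thus have degrees at most $2t+1$ and $4t+2$. Since $g_{t+1}=Dz(\theta_t)^\top\nabla\tilde{\mathcal L}(z_t)$, we get

$$
\deg\dot g_{t+1}\le2t+2,\qquad\deg\ddot g_{t+1}\le4t+3.
$$

By (1), $\dot\theta_{t+1}$ is affine in the $\dot g_k$. Similarly, $\ddot\theta_{t+1}$ is a linear function of the $\ddot g_k$ plus a quadratic function of the $\dot g_k$. This closes the induction.

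*3) Leading coefficients.* Let $Y_t$ be the coefficient of $\kappa^{2t}$ in $\dot a_t$, so that $Y_0=\nu$. We have $\dot u_t=\rho_t\kappa\overline W\dot a_t$. By (2),

$$
\dot g^{\,a}_{t+1}=\dot W_t^\top\tilde{\mathcal L}_u+\rho_t\kappa\overline W^\top\big(\tilde{\mathcal L}_{u\varphi}\dot\varphi_t+\tilde{\mathcal L}_{uu}\dot u_t+\tilde{\mathcal L}_{uB}\dot B_t\big).
$$

Here $\tilde{\mathcal L}_{uB}=0$, and only the term with $\dot u_t$ can reach degree $2t+2$. By (4), its coefficient is $2\rho_t^2H_{t+1}Y_t$.

The gradient history of $a$ is zero at $\tau=0$. Hence $\dot a_{t+1}=\rho_{t+1}\nu-\sum_{k\le t+1}\lambda_{t+1,k}\,\dot g^{\,a}_k$. The terms with $k\le t$ have degree at most $2t$, so

$$
Y_{t+1}=-2\lambda_{t+1,t+1}\rho_t^2\,H_{t+1}Y_t .
$$

*4) The output.* For the batch $q^\star$,

$$
\ddot O_R=\nabla\tilde{\mathcal L}\cdot\ddot z_T+D^2\tilde{\mathcal L}[\dot z_T,\dot z_T].
$$

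We have $\tilde{\mathcal L}_{uB}=0$, $\tilde{\mathcal L}_{BB}=0$ and $\deg\dot\varphi_T\le2T$. So every term except $\tilde{\mathcal L}_{uu}[\dot u_T,\dot u_T]$ has degree at most $4T+1$. By (4), the coefficient of $\kappa^{4T+2}$ is $2\rho_T^2\,Y_T^\top H_{T+1}Y_T$. Substituting the recursion for $Y_T$ gives the result. ∎

### C.2 Reading a batch from its curvatures

Put $q(s)=\sum_yq(s,y)$ and

$$
\xi_q(s)=\frac{q(s)}n\mathbf 1-q(s,\cdot)\in\mathbb R^n .
$$

Since $q(s,y)=\xi_q(s)_\bot-\xi_q(s)_y$, the linear map $q\mapsto\xi_q$ is injective on batches. Write $\xi_k=\xi_{q_k}$.

**Proof of Proposition 2.2.** Put $\rho=\rho_{t-1}$. Primes refer to $R'$.

*1) A small head.* Start the run at $(\psi,\tau\chi)\in\mathcal B$, where $\psi$ is the backbone, and let $\tau\to0$. While the head is $O(\tau)$, the logits are $O(\tau^2)$. The gradient in the logits of $s$ at step $k$ is then $\xi_k(s)+O(\tau^2)$. Head gradients are $O(\tau)$, and backbone gradients are $O(\tau^2)$.

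By induction, after $l$ steps the backbone is $\rho_l\psi+O(\tau^2)$ and the head is $\tau\chi^{(l)}+O(\tau^2)$. To describe $\chi^{(l)}$, let $U_j$ be column $j$ of $U$, and let $h^k_j(s)=N(r(s;\rho_{k-1}\psi))_j$. For $j\in\{3,5,7\}$,

$$
\begin{aligned}
U_j^{(l)}&=\rho_lU_j-\sum_{k\le l}\lambda_{l,k}\sum_s\big(\gamma_j^{(k-1)}h_j^k(s)+\beta_j^{(k-1)}\big)\,\xi_k(s),\\
\gamma_j^{(l)}&=\rho_l\gamma_j-\sum_{k\le l}\lambda_{l,k}\sum_sh_j^k(s)\,\langle\xi_k(s),U_j^{(k-1)}\rangle,\\
\beta_j^{(l)}&=\rho_l\beta_j-\sum_{k\le l}\lambda_{l,k}\sum_s\langle\xi_k(s),U_j^{(k-1)}\rangle .
\end{aligned}\tag{5}
$$

At step $t$, we therefore have $G_{q_t}(s)=\tau^2\overline G(s)+O(\tau^3)$, where

$$
\overline G(s)=DN(r(s;\rho\psi))\sum_{j\in\{3,5,7\}}m_j(s)\,\bar e_j,
\qquad
m_j(s)=\gamma_j^{(t-1)}\langle U_j^{(t-1)},\xi_t(s)\rangle .
$$

Note that $\overline G(s)\in X$, and that it vanishes only if all three $m_j(s)$ do.

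*2) Small twins.* Take the coefficient of $\tau^2$ in $\alpha_{i,t}$. Scale $\mathsf v_1,\mathsf v_2$ by a second parameter, and take the first-order coefficient in that parameter. The result is the value, at the parameters $(v,w,b)\in X\times X\times\mathbb R$ of twin pair $i$, of

$$
\Psi(v,w,b)=\rho\sum_s\sigma''\big(\rho\langle w,x(s;\rho\psi)\rangle+\rho b\big)\,\langle v,\overline G(s)\rangle .
$$

From here on, $\overline G$ and $m_j$ are evaluated at $\mathsf v_1=\mathsf v_2=0$. They are then analytic functions of the coordinates $\zeta$ of $\mathcal B$ that lie outside the twin pairs. The same function $\Psi$ serves both pairs.

*3) A complex point at which the unembedding is static.* Set the backbone to zero except for $b^{\rm out}=Mh$, where $h\in X$ and $\|h\|^2=d$. As $M\to\infty$, we have $h_j^k(s)\to h_j$ for all $k$ and $s$. By (5), $m_j(s)$ tends to a polynomial $\hat m_j(s)$ in $(h_j,U_j,\gamma_j,\beta_j)$. The pair $(h_3,h_5)$ ranges over a disk. So any polynomial identity satisfied by $\hat m_3,\hat m_5$ and their primed versions also holds for complex arguments.

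With constant features, (5) gives

$$
h_j\gamma_j^{(l)}+\beta_j^{(l)}=\rho_l(h_j\gamma_j+\beta_j)-(1+h_j^2)\sum_{k\le l}\lambda_{l,k}\sum_s\langle\xi_k(s),U_j^{(k-1)}\rangle .
$$

Put $h_j=\sqrt{-1}$ and $\beta_j=-h_j\gamma_j$. The right side vanishes for every $l$. The first line of (5) then gives $U_j^{(l)}=\rho_lU_j$, and the second gives $\gamma_j^{(l)}=\rho_l\gamma_j+(\text{a linear form in }U_j)$. At this point, therefore,

$$
\hat m_j(s)=\rho^2\gamma_j\langle U_j,\xi_t(s)\rangle+(\text{terms free of }\gamma_j).\tag{6}
$$

Since $\xi_t\neq0$, some $\hat m_3(s)$ is a nonzero polynomial. Hence $m_3(s)$ is not identically zero in $\zeta$, and $\overline G\neq0$ for generic $\zeta$.

*4) Proof of (a).* Fix a generic $\zeta$. Then $\overline G\ne0$, and by Lemma B.3 the vectors $x(s;\rho\psi)$ are distinct. The same holds for $R'$. For $k\ge0$,

$$
\partial_\tau^k\Psi(v,\tau w,b)\big|_{\tau=0}=\rho^{k+1}\sigma^{(k+2)}(\rho b)\,M_k,
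\qquad
M_k=\sum_s\langle w,x(s;\rho\psi)\rangle^k\langle v,\overline G(s)\rangle .\tag{7}
$$

Choose $w\in X$ so that the numbers $\langle w,x(s;\rho\psi)\rangle$ are distinct. By the Vandermonde determinant, all $M_k$ vanish only if all $\langle v,\overline G(s)\rangle$ do. No derivative of $\sigma$ vanishes identically. Hence $\Psi\not\equiv0$, which proves (a).

*5) Proof of (b).* Taking the leading coefficients of steps 1 and 2 in the assumed identity gives

$$
\Psi(\iota_1)\Psi'(\iota_2)=\Psi(\iota_2)\Psi'(\iota_1)
$$

for all triples $\iota_1,\iota_2$. For generic $\zeta$ both functions are nonzero, so $\Psi=\mu\Psi'$ for some $\mu\neq0$ that may depend on $\zeta$.

Choose $v,w,k$ with $M_k\neq0$. By (7), $\sigma^{(k+2)}(\rho b)$ is a constant multiple of $\sigma^{(k+2)}(\rho'b)$ as a function of $b$. The function $\sigma^{(k+2)}$ is not a polynomial, so it has two nonzero Taylor coefficients at $0$. Comparing them gives $\rho=\rho'$.

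The two runs thus share the vectors $x(s;\rho\psi)$ and $r(s;\rho\psi)$. The Vandermonde argument, applied to $\Psi-\mu\Psi'$, gives $\overline G=\mu\overline G'$. Since $DN$ is invertible on $X$, we get $m_j(s)=\mu m'_j(s)$. Eliminating $\mu$,

$$
m_3(s)\,m'_5(\tilde s)=m'_3(s)\,m_5(\tilde s)\qquad\text{for all }s,\tilde s\in\mathcal S .
$$

This holds for generic $\zeta$, and so by continuity for all $\zeta$. Pass to the limit of step 3, evaluate at the complex point, and compare the coefficients of $\gamma_3\gamma_5$ using (6). The result is

$$
\langle U_3,\xi_t(s)\rangle\langle U_5,\xi'_t(\tilde s)\rangle=\langle U_3,\xi'_t(s)\rangle\langle U_5,\xi_t(\tilde s)\rangle
$$

for all $U_3,U_5,s,\tilde s$. That is, $\xi_t\otimes\xi'_t=\xi'_t\otimes\xi_t$. So $\xi'_t$ is a multiple of $\xi_t$, and $q'_t$ is a multiple of $q_t$. ∎

## D Recovery at finite precision

We prove Theorem 3.1. Constants depend only on the objects fixed in its statement, and $C$ may change from line to line. Since $\Lambda\le1/e$, we have $D\ge T$.

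*1) Choice of $\Lambda$.* Let $A(\varphi;q)=\operatorname{diag}(\alpha_1(\varphi;q),\alpha_2(\varphi;q))$. By Proposition 2.2 with $t=1$, there is $\varphi^\star\in\mathcal B$ at which these matrices are invertible for $q\in\mathcal Q\cup\{q^\star\}$, and pairwise non-proportional for $q\in\mathcal Q$. Choose $k\in\mathbb R^2$ with nonzero entries and with $k^\top A(\varphi^\star;q)k\ne0$ for all these $q$.

By continuity, there are a ball $\mathcal U\subset\mathcal B$ around $\varphi^\star$ and a constant $c_0>0$ such that, on $\mathcal U$,

$$
\|A^{\pm1}\|\le1/c_0,\qquad|k^\top Ak|\ge c_0,\qquad
\big|\det\big(A(\varphi;q)k,\ A(\varphi;q')k\big)\big|\ge c_0
$$

for distinct $q,q'\in\mathcal Q$.

Let $Q$ be a cube containing the support of the initialization and the set $\varphi^\star+[-2,2]^p$. For some $r>0$, the finitely many losses extend holomorphically to $Q_{2r}$, with bounded values and gradients. Choose $\Lambda$ so that its product with the gradient bound is smaller than both $r$ and the radius of $\mathcal U$. Runs started in $Q_r$ then stay in $Q_{2r}$. So every $O_R$ is holomorphic on $Q_r$, with a bound independent of $T$. Runs started at $\varphi^\star$ stay in $\mathcal U$.

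*2) Separating the matrix products.* Let two sequences first differ at step $t$, and start both runs at $\varphi^\star$. Then $A_l=A'_l$ for $l<t$, and $A_t,A'_t$ are evaluated at the same point. With $\Gamma=\Omega^\top\Omega$, the difference of the two matrix products in Proposition 2.1 is

$$
\Omega\,(A_1\Gamma)\cdots(A_{t-1}\Gamma)\,\Delta(\Gamma)\,\Omega^\top,
$$

where

$$
\Delta(\Gamma)=A_t\Gamma\cdots\Gamma A_{T+1}\Gamma\cdots\Gamma A_1-A'_t\Gamma\cdots\Gamma A'_{T+1}\Gamma\cdots\Gamma A'_1 .
$$

At $\Gamma=kk^\top$, multiply $\Delta$ on the left by a unit vector orthogonal to $A'_tk$. This removes the second term. The bounds of step 1 then give $\|\Delta(kk^\top)\|\ge e^{-CT}$.

The entries of $\Delta(kk^\top+xI)$ are polynomials in $x$ of degree at most $2T$. Lagrange interpolation at equally spaced points of $[1,2]$ bounds their values at $0$ by $(4e)^{2T}$ times their maxima on $[1,2]$. So $\|\Delta(kk^\top+xI)\|\ge e^{-CT}$ for some $x\in[1,2]$.

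Take $\Omega=(kk^\top+xI)^{1/2}$, whose singular values lie in $[1,C]$. The difference of the two products is then a symmetric matrix of norm at least $e^{-CT}$. Let $\nu$ be a unit eigenvector that attains the norm.

*3) A quantitative witness.* Put $h=O_R-O_{R'}$. For SGD, $Z_R=Z_{R'}=2\cdot4^T\prod_t\eta_t^2\ge e^{-2D}$. By Proposition 2.1, $\partial^2_\tau h(\theta_0(\kappa,\tau))|_{\tau=0}$ is a polynomial of degree $4T+2$ whose leading coefficient has modulus at least $e^{-CD}$.

A monic polynomial of degree $N$ reaches modulus at least $(\kappa_0/2)^N$ on $[-\kappa_0,\kappa_0]$, by Chebyshev's theorem. So our polynomial has modulus at least $e^{-CD}$ at some $\kappa$ with $|\kappa|\le1/\|\Omega\|$.

For this $\kappa$ and $|\tau|\le1$, the point $\theta_0(\kappa,\tau)$ lies in $Q$. Cauchy's estimates bound the fourth $\tau$-derivative of $h$ there by $C$. The second difference quotient with step $\tau_0$ therefore differs from the second derivative by at most $C\tau_0^2$. Taking $\tau_0=e^{-C'D}$ for a large constant $C'$, we obtain $\max_Q|h|\ge e^{-CD}$.

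*4) Union bound.* Apply Lemma A.3 to $h$ divided by its uniform bound. Since the initialization has bounded density, Markov's inequality gives, for $0<\epsilon<1$,

$$
\Pr\big[\,|h(\theta_0)|<\epsilon\,\big]\le C\,\epsilon^{1/(CD)} .
$$

There are at most $|\mathcal Q|^{2T}$ pairs of sequences. Take $\epsilon=\exp(-C''D(T+\log(1/\delta)))$ with $C''$ large enough. The total failure probability is then at most $\delta$. ∎
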